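\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title[Accelerating the switch to an electric vehicle]{How much can a small incentive accelerate the switch to an electric vehicle?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the real options model of Falbo, Ferrari, Rizzini and Schmeck, we determine how far the adoption of an electric vehicle can be brought forward by an additional incentive capped at a small amount $\eps$. The incentive may vary in time, be random, and depend on the opportunity cost observed with a lag $\delta$. That cost is a diffusion with smooth Lipschitz coefficients, whose drift has slope bounded above by a constant smaller than the discount rate, and it starts below a finite switching threshold. For every fixed $\delta>0$, the largest increase in the probability of adoption by a date $T$ is $\frac{f(T)}{\pi r_*}\eps\log\frac1\eps+O(\eps)$. Here $f$ is the density of the original switching time and $r_*$ is the running cost of waiting at the threshold. A deadline attains this value, and so does one traffic ban announced in advance. If the original expected switching time is finite, its largest reduction has exact order $\eps/\sqrt{\eps+\min(\delta,1)}$, uniformly in $\delta\geq0$. The main step shows that the adoption curve responds to price-independent policies through a truncated Hilbert transform, with an error that is uniform over the policies.
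\end{abstract}

\maketitle

\section{Introduction}

Targets for the electrification of road transport come with dates, and the incentives used to reach them change over time. New Zealand, for example, introduced a rebate in 2021 and repealed it at the end of 2023. A rush of purchases preceded the repeal \cite{DG}. It is therefore natural to ask how much a policymaker can gain from the timing of an incentive, as opposed to its size.

Falbo, Ferrari, Rizzini and Schmeck \cite{FFRS} study the owner of a fossil-fueled vehicle who faces a stochastic opportunity cost, a constant purchase incentive, and traffic bans arriving at a constant rate. They prove that she switches when the cost first reaches a threshold. They then simulate the expected switching time, in order to judge whether a policy takes effect within a prescribed period. In their model, a further permanent incentive $\eps$ changes the expected switching time, and the probability of adoption by a given date, by amounts of order $\eps$. We ask how far this can be improved.
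\vspace{0.25cm}

\emph{Our work.} The policymaker commits to a supplement $K_t\in[0,\eps]$. It may depend on the date, on an independent Markov signal such as a lottery or the weather, and on the opportunity cost up to time $t-\delta$. We assume that the cost starts below a finite threshold and satisfies the regularity conditions of Assumption \ref{ass}. These cover the mean-reverting case study of \cite{FFRS}. For small $\eps$, the best possible effects are as follows. The last column requires a finite expected switching time.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
Supplement & Gain in adoption by date $T$ & Reduction of expected time\\ \hline
permanent & order $\eps$ & order $\eps$\\
arbitrary, lag $\delta>0$ & $\frac{f(T)}{\pi r_*}\,\eps\log\frac1\eps+O_\delta(\eps)$ & order $\eps/\sqrt{\eps+\min(\delta,1)}$\\
arbitrary, no lag & order $\sqrt\eps$ & order $\sqrt\eps$
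\end{tabular}
\end{center}
The first and last rows are elementary benchmarks. The middle row is our result. Any fixed lag removes the square-root gain. For a target date there remains an unbounded improvement over the permanent incentive, but it is only logarithmic, and a plain deadline achieves it up to $O(\eps)$.

The difficulty is to bound the effect of \emph{all} policies. A brief offer of size $\eps$ moves the switching boundary by order $\sqrt\eps$, and such offers can be repeated at arbitrary random times. Comparing boundaries therefore yields only the last row. We show that owners who buy below the old threshold are offset, on average, by owners who pass it while waiting for the next offer. The cancellation comes from a martingale form of the smooth-fit principle and needs no regularity of the boundary.
\vspace{0.25cm}

\emph{Related literature.} The closest work is that of Kruse and Strack \cite{KS15,KS19}. They show that, under a single-crossing condition, every regular time-dependent threshold is implemented by a transfer that depends only on the date, and they give a formula for the transfer. Their characterization imposes no cap. Our results measure what observing the state is worth once there is one. Investment under specified random changes of support is studied in \cite{HM,OP}. Efficient subsidy paths for a population of adopters are derived in \cite{LL}, and optimal demand-dependent subsidies under a budget in \cite{Pa}. In \cite{CSZ}, a principal commits to a policy contingent on a public breakdown signal in order to discourage waiting.

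House \cite{Ho} stresses that the timing of long-lived investments is extremely sensitive to prices. Alvarez, Lippi and Souganidis \cite{ALS} use the heat equation to linearize a fixed-cost model along a deterministic perturbation. Our kernel can be guessed from such a linearization, but a bound over all policies requires a remainder that is uniform when the perturbation oscillates on the time scale $\eps$. The compensation between an earlier boundary and an overshoot is familiar when stopping is restricted to a grid \cite{Ch} or to Poisson times \cite{DW}. We also use three standard devices: the envelope formula for the slope of a value function, the half-derivative formula for the boundary flux of the heat equation, and Lindeberg's replacement argument. We are not aware of an earlier version of the middle row of the table, or of the uniform response formula behind it.
\vspace{0.25cm}

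Section \ref{sec:problem} sets up the problem and states the theorems. Section \ref{sec:OU} treats mean-reverting dynamics, Section \ref{sec:policy} discusses policy, and Section \ref{sec:end} concludes. Appendix \ref{appA} contains estimates on the diffusion, and Appendices \ref{appB} and \ref{appC} contain the proofs.

\section{Problem formulation and Solution}\label{sec:problem}

\subsection{Problem Formulation}

The opportunity cost per unit distance solves
\[
dX_t=\mu(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=x,
\]
on an open interval $\mathcal I$ with natural endpoints. As in \cite{FFRS}, $\ell>0$ is the distance driven per unit time, $\lambda$ and $c$ are the rate and unit cost of traffic bans, $I$ is the purchase price, $k$ is the existing incentive, and $\rho>0$ is the discount rate. Given a supplement $K$, the owner chooses a stopping time $\tau$ to minimize
\begin{equation}\label{cost}
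\E\Big[\int_0^\tau e^{-\rho t}(\ell X_t+\lambda c)\,dt+e^{-\rho\tau}(I-k-K_\tau)\Big].
\end{equation}
Terminal terms are zero on $\{\tau=\infty\}$. Let $V$ be the minimal cost when $K=0$. Define the value of waiting and the running cost of waiting by
\[
h(x):=I-k-V(x),\qquad r(x):=\ell x+\lambda c-\rho(I-k).
\]

\begin{ass}\label{ass}
(i) The coefficients $\mu$ and $\sigma>0$ are $C^\infty$, their first derivatives are bounded, $\sup\mu'<\rho$, and $\E\int_0^\infty e^{-\rho t}|X_t|dt<\infty$.

(ii) The problem with $K=0$ has an interior threshold. That is, there is $x^*\in\mathcal I$ with $r_*:=r(x^*)>0$ such that $\tau^*:=\inf\{t\geq 0:X_t\geq x^*\}$ is optimal, $h$ is $C^1$, $h=0$ above $x^*$, and $\frac12\sigma^2h''+\mu h'-\rho h=r$ below $x^*$.
\end{ass}

The assumption is in force throughout. Part (ii) is the conclusion of case (a) of the main theorem of \cite{FFRS}. Both parts hold for Brownian motion with drift and for Ornstein--Uhlenbeck processes. They hold for geometric Brownian motion if its drift is below $\rho$ and $\lambda c<\rho(I-k)$.

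We measure distance from the threshold by $y=\int_{x^*}^x du/\sigma(u)$. This maps $\mathcal I$ onto $\mathbb R$, since $\sigma$ is Lipschitz and the endpoints are unattainable. The image $Y$ of $X$ has generator $\LL=\frac12\partial_y^2+\beta\partial_y$ with $\beta$ smooth. From now on $h$ and $r$ are functions of $y$, and $H_z$ is the hitting time of $z$ by $Y$. Since $r$ is increasing, $h$ is nonincreasing. Moreover,
\begin{equation}\label{quad}
h(y)=r_*y^2+O(|y|^3)\qquad\text{as }y\uparrow0.
\end{equation}
For $y<0$, let $f_y$ be the density of $\tau^*=H_0$. It is positive on $(0,\infty)$ by Lemma \ref{passage}.

\begin{defn}
Let $Z$ be any c\`adl\`ag Borel right Markov process on a Polish space, independent of $W$, whose state includes the date. The owner observes the usual filtration $(\F_t)$ of $(Z,W)$. A \emph{policy with lag $\delta\in[0,\infty]$} is a bounded process with upper semicontinuous paths of the form
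\[
K_t=\kappa\big(Z_t,X_{\cdot\wedge(t-\delta)^+}\big),\qquad \kappa\text{ Borel}.
\]
It is \emph{price-blind} if $K_t=\kappa(Z_t)$, which is the case $\delta=\infty$. We write $\mathcal A(\eps,\delta)$ for the collection of all stopping times that are optimal for some policy with lag $\delta$ and $0\leq K\leq\eps$.
\end{defn}

The policymaker chooses $Z$ as well as $\kappa$, and both may depend on $\eps$. By It\^o's formula for $h$, the cost \eqref{cost} equals $V(x)$ minus
\begin{equation}\label{gain}
\E\Big[e^{-\rho\tau}\big(K_\tau-h(Y_\tau)\big)-\int_0^\tau e^{-\rho t}r(Y_t)\one_{\{Y_t\geq0\}}dt\Big].
\end{equation}
Let $\mathcal D_\theta$ be the conditional supremum of \eqref{gain} when the problem is restarted at a stopping time $\theta$. It is what the policy is worth to an owner who has not yet switched.

We use the following facts of the general theory \cite{EK,KQ}. For an optional reward with upper semicontinuous paths and an integrable bound, there is a smallest optimal time after $\theta$. It is the first time at which value and reward coincide. Every optimal $\tau$ attains $\mathcal D_\theta$ on $\{\theta\leq\tau\}$; in particular $\mathcal D_\tau=K_\tau-h(Y_\tau)$. For a price-blind policy, $\mathcal D_\theta=D(Z_\theta,Y_\theta)$, where the value function $D$ is universally measurable and does not depend on the realization of the Markov process $(Z,Y)$ \cite{ELM}.

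\subsection{Problem solution}

We first record the two benchmarks. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants.

\begin{remark}\label{bench}
Fix $y<0$ and let $\eps$ be small.

(a) Let $K\equiv\eps$, and let $\psi$ be the increasing fundamental solution of $\LL\psi=\rho\psi$. By \eqref{gain}, $H_z$ is optimal if $z$ maximizes $(\eps-h)/\psi$. The first-order condition gives $-z\asymp\eps$.

(b) Let $z<0$ solve $h(z)=\eps$, so that $-z\asymp\sqrt\eps$. If $0\leq K\leq\eps$, then $\mathcal D\geq0$, and every optimal time satisfies $\tau\geq H_z$. Conversely, $H_z$ is optimal for $K_t=\eps\one_{\{t\leq H_z\}}$, a policy without lag.

In either case $\PP(H_z\leq T<H_0)\asymp|z|$. The upper bound follows from Lemma \ref{passage} and the lower bound from $\PP_z(H_{-1}<H_0)\asymp|z|$. Also $\E H_0-\E H_z\asymp|z|$ when $\E H_0<\infty$.
\end{remark}

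Our first theorem gives the best adoption probability at a target date.

\begin{thm}\label{target}
Fix $y<0$, $T>0$ and $\delta\in(0,\infty]$. As $\eps\downarrow0$,
\begin{equation}\label{sharp}
\sup_{\tau\in\mathcal A(\eps,\delta)}\PP_y(\tau\leq T)=\PP_y(\tau^*\leq T)+\frac{f_y(T)}{\pi r_*}\,\eps\log\frac1\eps+O(\eps).
\end{equation}
The same expansion holds for every optimal time under either of the policies
\begin{equation}\label{two}
K_t=\eps\one_{\{t\leq T\}},\qquad K_t=\eps e^{-\rho(T-t)}\one_{\{t\leq T\}}.
\end{equation}
\end{thm}

The second is a lower bound on the expected switching time, with a matching construction for every lag.

\begin{thm}\label{mean}
Fix $y<0$ and suppose that $\E_y\tau^*<\infty$. There are $C,\eps_0>0$ such that, for all $0<\eps\leq\eps_0$ and all $\delta\in[0,\infty]$,
\[
\frac{C^{-1}\eps}{\sqrt{\eps+\min(\delta,1)}}\ \leq\ \E_y\tau^*-\inf_{\tau\in\mathcal A(\eps,\delta)}\E_y\tau\ \leq\ \frac{C\eps}{\sqrt{\eps+\min(\delta,1)}}.
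\]
\end{thm}

Both are derived in Appendix \ref{appC} from the next theorem and its proof, which is given in Appendix \ref{appB}. Set
\[
\alpha:=4\sqrt{\eps/r_*},\qquad d(y):=\min\{1,\max(-y,2\alpha)\}.
\]

\begin{thm}\label{response}
Let $T>0$. There are $C,\eps_0>0$, depending only on $T$ and the model, with the following property. Let $0<\eps\leq\eps_0$ and $y\leq-2\alpha$. Let $\tau$ be optimal for a price-blind policy with $|K|\leq\eps$, and put $v(t):=\E D(Z_t,-\alpha)$. Then
\[
\bigg|\PP_y(\tau\leq T)-\PP_y(\tau^*\leq T)-\frac{f_y(T)}{\pi r_*}\int_\eps^{T/2}\frac{v(T-s)-v(T+s)}{s}\,ds\bigg|\leq\frac{C\eps}{d(y)}.
\]
Moreover $|v|\leq\eps$, and $v\geq0$ if $K\geq0$.
\end{thm}

Up to the stated error, a price-blind policy thus matters only through the deterministic function $v$, its expected worth to an owner just below the threshold.

\section{Model's Analysis under mean-reverting dynamics}\label{sec:OU}

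Let $dX_t=(a-bX_t)dt+\sigma dW_t$ with $b,\sigma>0$ and $x<x^*$. Assumption \ref{ass} holds and $\E\tau^*<\infty$, so all three theorems apply. In this section we use the original variable and write $\psi_q$ for the increasing fundamental solution at discount rate $q$. It is expressed through cylinder functions in \cite{FFRS}.

Below $x^*$, $h$ is a multiple of $\psi_\rho$ minus an affine function of slope $\ell/(\rho+b)$. From $h'(x^*)=0$, $\frac12\sigma^2h''(x^*-)=r_*$, and the Laplace transform of a hitting time, we get
\[
r_*=\frac{\ell\sigma^2}{2(\rho+b)}\,\frac{\psi_\rho''(x^*)}{\psi_\rho'(x^*)},\qquad
\int_0^\infty e^{-qt}f_y(t)\,dt=\frac{\psi_q(x)}{\psi_q(x^*)}.
\]
These identities determine the constant in \eqref{sharp}. The ratio $\eps/r_*$ is the waiting time that the supplement would pay for at the threshold. To leading order, the best lagged policy advances the adoption curve at $T$ by $\frac1\pi\log\frac1\eps$ such periods.

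\section{Environmental policy implications}\label{sec:policy}

An additional traffic ban of cost $\eps$, announced for date $T$ and avoided by switching no later than $T$, adds $\eps e^{-\rho T}\one_{\{\tau>T\}}$ to the owner's cost. Up to a constant, this is the second policy in \eqref{two}. One announced ban is therefore as effective at date $T$, up to $O(\eps)$, as the best incentive with the same cap and a fixed positive lag. Several other natural policies miss the logarithm.

\begin{prop}
Fix $y<0$ and $T>0$. Let $\tau$ be optimal for a price-blind policy with $|K|\leq\eps$. Then $\PP_y(\tau\leq T)=\PP_y(\tau^*\leq T)+O(\eps)$ in each of the following cases:
\begin{itemize}
\item[(a)] $K$ vanishes after a fixed date $T'<T$;
\item[(b)] $Z_t=(t,\widetilde Z_t)$ and $K_t=\kappa(\widetilde Z_t)$, with $\widetilde Z$ stationary and time-homogeneous Markov;
\item[(c)] $K$ equals $\eps$ until it is withdrawn, without warning, at an exponential time.
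\end{itemize}
The error is uniform over the processes in \emph{(b)} and the withdrawal rates in \emph{(c)}.
\end{prop}

\begin{proof}
We bound the integral in Theorem \ref{response}. In (a) the integrand vanishes for $s<T-T'$. In (b), $v$ is constant. In (c), with rate $\lambda_0$, we have $v(t)=e^{-\lambda_0t}v(0)$, and the integral lies between $0$ and $\eps\lambda_0Te^{-\lambda_0T/2}\leq\eps$.
\end{proof}

\emph{Policymaker implications.} For a target date, the policymaker loses only $O(\eps)$ by ignoring lotteries and lagged prices and announcing a deadline. For the expected switching time, prompt information is valuable: between $\delta=\eps$ and $\delta=1$, the attainable gain has order $\eps/\sqrt\delta$. For short lags, this order is reached by a rule that ends the supplement $\delta$ units of time after the opportunity cost first reaches a level slightly below $x^*$.

\section{Conclusions}\label{sec:end}

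Under Assumption \ref{ass}, we have found the limits of small capped incentives in the model of \cite{FFRS}. With a fixed positive lag, the gain at a target date exceeds that of a permanent incentive by a logarithmic factor, and its leading constant is explicit. The gain in expected time, when that time is finite, exceeds it by at most a bounded factor, whose dependence on the lag we have determined up to constants.

The results are asymptotic in the cap. They do not quantify the effect of a large incentive, and they concern a cap on each payment rather than an expected budget. We have not identified the best constant in Theorem \ref{mean}.

\appendix
\section{Facts on the underlying diffusion}\label{appA}

In Appendices \ref{appA} and \ref{appB}, $\eps$ is small and constants depend only on the model and on $T$. They never depend on the policy or on the starting point.

We use the local Schauder estimates \cite[Ch.~IV, Thm.~10.1]{LSU} in rescaled form. Consider a parabolic equation with smooth coefficients on a rectangle of width comparable to $R$ and duration comparable to $R^2$, over a fixed compact range of $y$. On a smaller rectangle, each $R^{2j+i}|\partial_t^j\partial_y^iw|$ is bounded by a constant times the sum of $\sup|w|$ and finitely many similarly scaled derivatives of $R^2$ times the source. This holds up to a lateral side if the scaled derivatives of the Dirichlet data are added.

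\begin{lemma}\label{passage}
Let $|z|\leq1$, $y\neq z$ and $d=|y-z|\wedge1$. Under $\PP_y$, the time $H_z$ has a smooth positive, possibly defective, density $g_{y,z}$. For $0<s\leq T+1$ and $j=0,1$,
\[
|g_{y,z}^{(j)}(s)|\leq Cd\,(s+d^2)^{-3/2-j},\qquad \PP_y(H_z>s)\leq Cd/\sqrt s.
\]
\end{lemma}

\begin{proof}
The function $F(s,y)=\PP_y(H_z\leq s)$, extended by zero to $s\leq0$, solves $F_s=\LL F$ for $y\neq z$. It equals $1$ at $y=z$ for $s>0$. Suppose that $|y-z|\leq1$. If $s\leq d^2$, the interior estimates give $|\partial_s^{j+1}F|\leq Cd^{-2-2j}$. If $s\geq d^2$, the boundary estimates give $|\partial_y\partial_s^iF|\leq Cs^{-1/2-i}$, which we integrate from $z$ to $y$. For $|y-z|>1$, condition on the first time at which $|Y-z|=1$. Positivity follows from the strong maximum principle for $F_s\geq0$.
\end{proof}

\begin{lemma}\label{flux}
Let $u$ solve $u_t+\LL u=\rho u$ on $[0,\infty)\times(-\infty,-\alpha/2)$, with $|u|\leq\eps$. Put $v=u(\cdot,-\alpha)$. Then $|v'|\leq C$, and $|u_y(t,y)|\leq C\eps/|y|$ for $-2\leq y\leq-\alpha$. Moreover,
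\begin{equation}\label{half}
u_y(t,-\alpha)=\Lambda v(t)+O(\eps),\qquad \Lambda v(t):=\frac1{\sqrt{2\pi}}\int_0^\infty\frac{v(t)-v(t+s)}{s^{3/2}}\,ds.
\end{equation}
For an interval $J$ of length at most $T+1$ and $\gamma\in C^1(J)$,
\begin{equation}\label{bump}
\Big|\int_J\gamma(t)u_y(t,-\alpha)dt\Big|\leq C\eps\sqrt{|J|}\,\big(\|\gamma\|_\infty+|J|\,\|\gamma'\|_\infty\big).
\end{equation}
Finally,
\begin{equation}\label{hilbert}
\int_{T/2}^T\frac{u_y(t,-\alpha)}{\sqrt{T-t}}\,dt=\sqrt{\frac2\pi}\int_\eps^{T/2}\frac{v(T-s)-v(T+s)}s\,ds+O(\eps).
\end{equation}
\end{lemma}

\begin{proof}
The first two bounds are interior estimates at scale $|y|$. Multiply $u$ by $\exp\int_{-\alpha}^y\beta$ and by a smooth cutoff equal to $1$ for $y\geq-1$ and $0$ for $y\leq-2$. The product $\hat u$ satisfies $|\hat u_t+\frac12\hat u_{yy}|\leq C\eps\one_{\{y\geq-2\}}$. A Brownian motion started at $-\alpha-z$ spends expected time at most $4z$ in $[-2,-\alpha]$ before it hits $-\alpha$. Dynkin's formula therefore gives
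\[
\hat u(t,-\alpha-z)=\int_0^\infty v(t+s)\frac{z\,e^{-z^2/(2s)}}{\sqrt{2\pi s^3}}\,ds+O(\eps z).
\]
Subtract $v(t)$, divide by $-z$, and let $z\downarrow0$ to obtain \eqref{half}. Since $|\int_J(v(t)-v(t+s))dt|\leq2\eps\min(s,|J|)$, we get \eqref{bump} for $\gamma=1$. Integration by parts gives the general case.

For \eqref{hilbert}, cut $v$ off smoothly between $3T/2$ and $2T$. This changes $\Lambda v$ on $[0,T]$ by $O(\eps)$. Now $\Lambda v(t)=-\sqrt{2/\pi}\int_t^{2T}v'(s)(s-t)^{-1/2}ds$, and for $s>T/2$, $s\neq T$,
\[
\int_{T/2}^{s\wedge T}\frac{dt}{\sqrt{(T-t)(s-t)}}=2\log\big(\sqrt{T/2}+\sqrt{s-T/2}\big)-\log|s-T|.
\]
Apply Fubini's theorem and integrate by parts in $s$. The first logarithm has bounded variation and contributes $O(\eps)$. The second contributes
\[
\sqrt{2/\pi}\ \mathrm{p.v.}\!\int_{T/2}^{2T}\frac{v(s)}{T-s}\,ds+O(\eps).
\]
The range $s>3T/2$ contributes $O(\eps)$. So does the range $|s-T|<\eps$, because $|v'|\leq C$.
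\end{proof}

Define
\[
R(t):=\sqrt{|T-t|+\eps},\qquad \omega(t):=\big(R(t)^{-1}+\eps^{1/4}R(t)^{-5/2}\big)\one_{\{t\leq T+\eps\}}.
\]
Then $\int_0^\infty\omega\leq C$, and $\sqrt\eps\,R^{-3}\log(eR/\sqrt\eps)\leq C\omega$ on $[0,T+\eps]$.

\begin{lemma}\label{test}
Fix a smooth nonincreasing $\xi$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. Put $\varphi(t)=\xi((t-T)/\eps)$, $\Phi(t,y)=\E_y\varphi(t+H_0)$ for $y\leq0$, and $\chi(t)=\Phi_y(t,0-)$. Then
\begin{gather}
\chi=0\text{ on }[T+\eps,\infty),\qquad|\chi|\leq CR^{-1},\qquad|\chi'|\leq CR^{-3},\label{chi}\\
|\Phi(t,y)-\varphi(t)-\chi(t)y|\leq C\eps\,\omega(t)\qquad(-\alpha\leq y\leq0).\label{taylor}
\end{gather}
For $t\leq T-2\eps$ and $j=0,1$,
\begin{equation}\label{flat}
\Big|\frac{d^j}{dt^j}\Big(\chi(t)-\sqrt{\tfrac{2}{\pi(T-t)}}\Big)\Big|\leq C(1+\eps R^{-3})R^{-2j}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\Phi_t+\LL\Phi=0$, $\Phi(\cdot,0)=\varphi$, and $|\varphi^{(j)}|\leq C_jR^{-2j}$. Hence $|\partial_t^j\partial_y^i\Phi|\leq C_{ij}R^{-2j-i}$ when $|y|$ is at most a fixed multiple of $R$. This proves \eqref{chi}. On $[-\alpha,0]$ the equation gives
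\[
|\Phi_{yy}|\leq C(|\varphi'|+\alpha R^{-3}+R^{-1})\leq C\omega\qquad(t\leq T+\eps),
\]
which proves \eqref{taylor}.

Let $\Phi^0$ be the same function for standard Brownian motion. Only a time interval of length $O(R^2)$ matters, so Girsanov's theorem, localized to a compact set, gives $|\Phi-\Phi^0|\leq CR$ on the rectangles above. The difference has zero boundary values and satisfies $(\partial_t+\frac12\partial_y^2)(\Phi-\Phi^0)=-\beta\Phi_y$. Thus $|\partial_t^j\partial_y(\Phi-\Phi^0)|\leq CR^{-2j}$. Finally, $\Phi^0_y(t,0-)$ is the average of $\sqrt{2/(\pi(s-t))}$ under the probability measure $-\varphi'(s)ds$ on $[T-\eps,T+\eps]$. This gives \eqref{flat}.
\end{proof}

\section{Proof of Theorem \ref{response}}\label{appB}

\begin{proof}
Steps 1 and 2 hold for every policy with $|K|\leq\eps$, whatever its lag.
\vspace{0.2cm}

\emph{Step 1. Consequences of optimality.} By \eqref{gain}, $\mathcal D\leq\eps$. Stopping on entering $[0,\infty)$ shows that $\mathcal D\geq-\eps$, and that $\mathcal D\geq0$ if $K\geq0$. This proves the bounds on $v$. It also gives $h(Y_\tau)\leq2\eps$. Since $h(-\alpha/2)>2\eps$ by \eqref{quad},
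\begin{equation}\label{nostop}
Y_\tau>-\alpha/2\quad\text{on }\{\tau<\infty\}.
\end{equation}
As $r\geq r_*$ on $[0,\infty)$, optimality at a stopping time $\theta$ gives, on $\{\theta\leq\tau,\ \theta<\infty\}$,
\begin{equation}\label{occ}
\E\Big[\int_\theta^\tau e^{-\rho(s-\theta)}\one_{\{Y_s\geq0\}}ds\,\Big|\,\F_\theta\Big]\leq\frac{2\eps}{r_*}.
\end{equation}

\emph{Step 2. Visits to the threshold.} Let $\theta_1=H_{-\alpha}$. Let $\eta_n$ be the first time after $\theta_n$ at which $Y=-2\alpha$, and let $\theta_{n+1}$ be the next time at which $Y=-\alpha$. We call $[\theta_n,\eta_n]$ the $n$th \emph{visit}. We show that, before $\tau$, visits are few, short and spread out in time.

Put $L=16/r_*$, and choose $B$ such that $\PP_z(H_0>L\eps)\geq3/4$ for $z\geq B\sqrt\eps$. By \eqref{occ}, the conditional probability of remaining positive and unswitched throughout $[\theta,\theta+L\eps]$ is at most $1/4$. An owner above $B\sqrt\eps$ therefore switches within time $L\eps$, and before returning to $0$, with conditional probability at least $1/2$.

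By Brownian scaling and Girsanov's theorem, $Y$ enters $[B\sqrt\eps,\infty)$ within time $\eps$ with probability bounded below, from any point of $[-2\alpha,\infty)$. From $-\alpha$, it also enters that set before hitting $-2\alpha$ with probability bounded below. Iteration gives a constant $q<1$ such that
\begin{gather}
\PP\big(\tau>\theta+s,\ Y\geq-2\alpha\text{ on }[\theta,\theta+s]\,\big|\,\F_\theta\big)\leq Ce^{-s/(C\eps)},\label{short}\\
\PP(\theta_n<\tau\,|\,\F_{\theta_1})\leq q^{n-1}.\label{few}
\end{gather}

Define the measure $\Pi(J):=\sum_n\PP(\theta_n\in J,\ \theta_n<\tau)$. We claim that, for $t\leq T+1$,
\begin{equation}\label{Pi}
\Pi([0,t])\leq C\,\PP(\theta_1\leq t),\qquad \Pi([t-\eps,t])\leq\frac{C\eps}{t+d(y)^2}.
\end{equation}
The first bound follows from \eqref{few}. For the second, condition on $\F_{\theta_1}$ and write $\theta_1=t-p\eps$. The difference $\theta_n-\theta_1$ is a sum of $2n-2$ independent passage times. If $p\geq2$ and $\theta_n\in[t-\eps,t]$, one of them exceeds $p\eps/(4n)$. In that range its density is at most $C\alpha(n/(p\eps))^{3/2}$, by Lemma \ref{passage}. Conditioning on the other summands, we bound the probability of $\{\theta_n\in[t-\eps,t]\}$ by $Cn^{5/2}p^{-3/2}$. Now
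\[
\sum_n\min\big(q^{n-1},Cn^{5/2}p^{-3/2}\big)\leq C\sum_nq^{n/6}n^{25/12}p^{-5/4}\leq Cp^{-5/4}.
\]
Hence $\Pi([t-\eps,t])\leq C\,\E[(1+(t-\theta_1)/\eps)^{-5/4};\theta_1\leq t]$. The density of $\theta_1$ at $s$ is at most $C/(s+d(y)^2)$. This settles the case $t\leq d(y)^2$, and the part $\theta_1\geq t/2$ of the other case. The remaining part is at most $C\eps/t$. This proves \eqref{Pi}.

We need two consequences. The first is that, for \emph{every} starting point $y$,
\begin{equation}\label{mass}
\PP_y(\tau>t,\ Y_t\geq-z)\leq\frac{Cz^2}{t+d(y)^2}\qquad(z\geq\alpha,\ t\leq T+1).
\end{equation}
For $z=\alpha$ and $y\leq-2\alpha$, the event places $t$ inside a visit. Its probability is at most $C\int_0^te^{-(t-s)/(C\eps)}\Pi(ds)$, and \eqref{Pi} applies. For $y>-2\alpha$, restart at $H_{-2\alpha}$, and use \eqref{short} on $\{H_{-2\alpha}>t/2\}$. So far this step has used only \eqref{occ}, which remains true when $\eps$ is increased. We thus obtain \eqref{mass} for all $z\geq\alpha$ up to a fixed constant, and beyond that constant it is trivial. For the same reason, \eqref{mass} also holds conditionally after a time shift.

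The second consequence is
\begin{equation}\label{escape}
\PP(\theta_1\leq t<\tau)\leq C\eps^{1/3}/t\qquad(0<t\leq T+1).
\end{equation}
Indeed, $\tau>\theta_1+s$ forces $\theta_n<\tau$ and $\theta_{n+1}-\theta_n>s/(2n^2)$ for some $n$. By \eqref{few} and Lemma \ref{passage}, this has probability at most $C\alpha/\sqrt s$. Also $\PP(t-s\leq\theta_1\leq t)\leq Cs/t$. Take $s=\eps^{1/3}$.

To localize, put $\hat\tau=\tau\wedge H_1$ and $\bar\eta_n=\eta_n\wedge\hat\tau$. By \eqref{nostop}, a finite $\hat\tau$ lies inside a visit. On $\{\theta_n<\hat\tau\}$ set
\[
N_n:=1+\eps^{-1}\Big(\bar\eta_n-\theta_n+\sup_{[\theta_n,\bar\eta_n]}Y^2\Big).
\]
By \eqref{short} and the Burkholder--Davis--Gundy inequality, each moment of $N_n$ given $\F_{\theta_n}$ is bounded. We have $\omega(t+s)\leq(1+s/\eps)^{5/4}\omega(t)$ for $s\geq0$. Therefore, for each $p\geq0$,
\begin{equation}\label{master}
\E\sum_n\one_{\{\theta_n<\hat\tau\}}N_n^p\sup_{[\theta_n,\bar\eta_n]}\omega\ \leq\ C_p\int\omega\,d\Pi\ \leq\ C_p'.
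\end{equation}
The last inequality uses the first bound of \eqref{Pi} on $[0,T/2]$ and the second on $[T/2,T+\eps]$. In the same way,
\begin{equation}\label{second}
\E[Y_{\hat\tau}^2;\ \hat\tau\leq t]\leq C\eps\,\PP(\theta_1\leq t).
\end{equation}

\emph{Step 3. A smooth-fit martingale.} From now on $K$ is price-blind, and we may assume that $|\kappa|\leq\eps$ everywhere. For a state $\zeta$ of $Z$, put $u^\zeta(s,y)=\E_\zeta D(Z_s,y)$. Stopping below $-\alpha/2$ is worse than waiting for $H_0$. Dynamic programming and independence therefore give
\[
u^\zeta(s,y)=\E_y\big[e^{-\rho H_{-\alpha/2}}\,u^\zeta(s+H_{-\alpha/2},-\alpha/2)\big],\qquad y<-\alpha/2.
\]
Thus $u^\zeta$ satisfies the hypotheses of Lemma \ref{flux}. We write $u(s,y)=\E D(Z_s,y)$ under the given initial law of $Z$, so that $v=u(\cdot,-\alpha)$.

Let $\mathcal E_{t,s}=\exp\int_t^s(\beta'(Y_{t'})-\rho)dt'$. For $t\leq\tau$, take the right-continuous version of
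\[
Q_t:=\E\Big[\int_t^\tau\mathcal E_{t,s}\,r'(Y_s)\,ds\,\Big|\,\F_t\Big].
\]
The integrand equals $\ell\sigma(X_t)e^{-\rho(s-t)}\,\partial X_s/\partial X_t$. The derivative of the flow is positive and has conditional mean at most $e^{(s-t)\sup\mu'}$. Hence $Q$ is bounded while $|Y|\leq1$.

Let $\theta<\tau$ be one of the times $\theta_n,\eta_n$. Restart the diffusion at $\theta$ from a nearby point $z$, with the same Brownian motion, and call it $Y^z$. The unchanged time $\tau$ is admissible for this problem, and $K$ is unchanged because it is price-blind. Therefore
\[
h(z)+D(Z_\theta,z)\geq\E\Big[e^{-\rho(\tau-\theta)}K_\tau-\int_\theta^\tau e^{-\rho(s-\theta)}r(Y^z_s)ds\,\Big|\,\F_\theta\Big],
\]
with equality at $z=Y_\theta$. The left side is smooth there. The right side has derivative $-Q_\theta$: difference quotients of the flow of $X$ converge in $L^1$ at each time and obey the mean bound above. So $h'(Y_\theta)+D_y(Z_\theta,Y_\theta)=-Q_\theta$.

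Let $\tilde h$ be the smooth solution of $\LL\tilde h-\rho\tilde h=r$ on $\mathbb R$ that equals $h$ on $(-\infty,0]$. Define $\Gamma_t:=-Q_t-\tilde h'(Y_t)$. Since $\LL\tilde h'+(\beta'-\rho)\tilde h'=r'$, the process $\mathcal E_{0,t}\Gamma_t$ is a local martingale up to $\tau$. We have shown the first identity in
\begin{equation}\label{Gamma}
\Gamma_\theta=D_y(Z_\theta,Y_\theta)=O(\sqrt\eps),\qquad \Gamma_{\hat\tau}=-2r_*Y_{\hat\tau}+O(Y_{\hat\tau}^2),
\end{equation}
and its size follows from Lemma \ref{flux}. The second identity follows from $Q_\tau=0$ and \eqref{quad} if $\hat\tau=\tau$. If $\hat\tau=H_1$, it follows from the bound on $Q$.
\vspace{0.2cm}

\emph{Step 4. Undershoot and overshoot cancel.} Write $g=g_{y,-\alpha}$. We prove that every $C^1$ function $\chi$ with the properties \eqref{chi} satisfies
\begin{equation}\label{cancel}
-2r_*\E[\chi(\hat\tau)Y_{\hat\tau}]=\int_0^\infty\chi(t)g(t)u_y(t,-\alpha)\,dt+O\Big(\eps\int\omega\,d\Pi\Big).
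\end{equation}
By independence, the first integral is $\E[\chi(\theta_1)\Gamma_{\theta_1}]$. By \eqref{Gamma} and \eqref{master}, the left side is $\E[\chi(\hat\tau)\Gamma_{\hat\tau}]$ up to the stated error. We telescope $\chi\Gamma$ over the visits and the gaps between them, giving it the value zero at infinite times. By \eqref{master}, it suffices to bound each conditional mean increment by $C\eps\omega$, evaluated at the start of its interval.

\emph{A visit.} The process $\Gamma$ is bounded on $[\theta_n,\bar\eta_n]$. By \eqref{short}, $e^{C(\bar\eta_n-\theta_n)}$ has a bounded conditional second moment. Optional sampling shows that the conditional mean increment is
\[
\E\Big[\big(\chi(\bar\eta_n)-\mathcal E_{\theta_n,\bar\eta_n}\chi(\theta_n)\big)\Gamma_{\bar\eta_n}\,\Big|\,\F_{\theta_n}\Big].
\]
Here $|\Gamma_{\bar\eta_n}|\leq C\sqrt{\eps N_n}$ by \eqref{Gamma}. The other factor is at most
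\[
C\eps N_n\Big(\sup_{[\theta_n,\bar\eta_n]}|\chi'|+|\chi(\theta_n)|e^{C(\bar\eta_n-\theta_n)}\Big).
\]
Since $\sqrt\eps\,|\chi'|+|\chi|\leq C\omega$, the mean increment is $O(\eps\omega(\theta_n))$.

\emph{A gap.} Condition on $\F_{\eta_n}$, with $\eta_n=t<\hat\tau$. We may assume that $t\leq T+\eps$. Put $R=R(t)$, $H=H_{-\alpha}$, and $w=u_y^\zeta$ with $\zeta=Z_{\eta_n}$. No switch occurs in the gap, so the mean increment is
\[
\E_{-2\alpha}[\chi(t+H)w(H,-\alpha)]-\chi(t)w(0,-2\alpha).
\]
Use a smooth cutoff at scale $R^2$ to write $\chi(t+s)=\chi_1(s)+\chi_2(s)$, with $\chi_1$ supported in $[0,R^2/2]$ and $\chi_2$ in $[R^2/4,R^2]$.

For $\chi_1$, let $\nu$ be the exit time from $(-1,-\alpha)$. Exit at $-1$ has probability $O(\alpha)$. Replacing $\chi_1(H)w(H,-\alpha)$ by $\chi_1(\nu)w(\nu,Y_\nu)$ therefore costs at most $C\alpha R^{-1}\sqrt\eps\leq C\eps\omega(t)$. We have $w_s+\LL w=(\rho-\beta')w$ and $|w|\leq C\eps/|y|$. Dynkin's formula gives
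\begin{align*}
\big|\E[\chi_1(\nu)w(\nu,Y_\nu)]-\chi(t)w(0,-2\alpha)\big|
&\leq C\eps R^{-3}\,\E\int_0^{\nu\wedge R^2}\frac{ds}{|Y_s|}\\
&\leq C\eps\alpha R^{-3}\log(eR/\sqrt\eps).
\end{align*}
For the last inequality, split according to whether $|Y_s|\leq R$. On that range, use the bound $C\alpha$ for the Green function of $(-1,-\alpha)$ started at $-2\alpha$. On its complement, use $\E[H\wedge R^2]\leq C\alpha R$ from Lemma \ref{passage}.

For $\chi_2$, put $\gamma=\chi_2\,g_{-2\alpha,-\alpha}$. Lemma \ref{passage} gives $|\gamma^{(j)}(s)|\leq C\alpha R^{-3}R(t+s)^{-1-2j}$ for $j=0,1$. Divide the support dyadically into $O(\log(eR/\sqrt\eps))$ intervals $J$ on which $R(t+s)^2\geq|J|/C$. By \eqref{bump}, each contributes at most $C\eps\alpha R^{-3}$ to $\int\gamma(s)w(s,-\alpha)ds$. All the terms of the gap are thus $O(\eps\omega(t))$, and \eqref{cancel} follows.
\vspace{0.2cm}

\emph{Step 5. From the switching level to the switching time.} Take $\varphi,\Phi,\chi$ from Lemma \ref{test}, and extend $\Phi$ to $y>0$ by $\varphi(t)+\chi(t)y$. The extension is $C^1$ and piecewise smooth. It\^o's formula yields
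\[
\E\Phi(\hat\tau,Y_{\hat\tau})=\E\varphi(\tau^*)+\E\int_0^{\hat\tau}\one_{\{Y_t>0\}}\big(\varphi'(t)+\chi'(t)Y_t+\beta(Y_t)\chi(t)\big)dt.
\]
The integrand vanishes outside the visits. The $n$th visit contributes at most $C\eps N_n^{3/2}\sup_{[\theta_n,\bar\eta_n]}\omega$, so the last term is $O(\eps)$ by \eqref{master}. By \eqref{taylor} and \eqref{master}, the left side equals $\E[\varphi(\hat\tau)+\chi(\hat\tau)Y_{\hat\tau}]+O(\eps)$. Since $Y_{\hat\tau}=1$ when $\hat\tau\neq\tau$, \eqref{second} gives $\E\varphi(\hat\tau)=\E\varphi(\tau)+O(\eps)$. Combining this with \eqref{cancel}, we obtain
\begin{equation}\label{almost}
\E\varphi(\tau)-\E\varphi(\tau^*)=\frac1{2r_*}\int_0^{T+\eps}\chi(t)g(t)u_y(t,-\alpha)\,dt+O(\eps).
\end{equation}

\emph{Step 6. The main term.} Write $d=d(y)$. Divide $[0,T/2]$ dyadically into intervals with $|J|\asymp t+d^2$. By Lemma \ref{passage} and \eqref{bump}, each contributes at most $C\eps d/|J|$ to \eqref{almost}. Their sum is $O(\eps/d)$. On $[T-2\eps,T+\eps]$ the integrand is bounded, so this range contributes $O(\eps)$.

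On $[T/2,T-2\eps]$, both $g$ and $g'$ are bounded. By \eqref{flat}, the function
\[
\gamma(t)=\chi(t)g(t)-g(T)\sqrt{2/(\pi(T-t))}
\]
satisfies $|\gamma^{(j)}|\leq C(1+\eps R^{-3})R^{-2j}$. On dyadic intervals with $|J|\asymp R^2$, \eqref{bump} bounds its total contribution by $C\eps\sum_J(\sqrt{|J|}+\eps/|J|)=O(\eps)$. The remaining integral can be extended to $T$ at cost $O(\eps)$. Hence, by \eqref{hilbert}, the right side of \eqref{almost} equals
\[
\frac{g(T)}{\pi r_*}\int_\eps^{T/2}\frac{v(T-s)-v(T+s)}s\,ds+O(\eps/d).
\]

Apply \eqref{escape} with $K=0$. The distribution functions of $\theta_1$ and $\tau^*$ differ by $O(\eps^{1/3})$ on $[T/2,T]$, and their second derivatives are bounded there. So $g(T)=f_y(T)+O(\eps^{1/6})$. The last integral is $O(\eps\log(1/\eps))$, and we may replace $g(T)$ by $f_y(T)$. Finally, choose $\xi$ once with its transition in $[-1,0]$ and once with its transition in $[0,1]$. The two functions $\varphi$ enclose $\one_{[0,T]}$, which completes the proof.
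\end{proof}

\section{Proofs of Theorems \ref{target} and \ref{mean}}\label{appC}

\begin{proof}
Constants may now depend on the fixed initial point. In Step 2 they may also depend on $\delta$.
\vspace{0.2cm}

\emph{Step 1. Reduction to price-blind policies.} Let $\tau$ be optimal for a policy with lag $\delta>0$ and $0\leq K\leq\eps$. Fix a finite $\Delta\in(0,\delta]$ and put
\[
t_j=j\Delta,\qquad \tau_j^*=\inf\{t\geq t_j:Y_t\geq0\},\qquad
\nu_j=\begin{cases}\tau,&\tau\leq t_j,\\ \tau_j^*,&\tau>t_j.\end{cases}
\]
Then $\nu_0=\tau^*$, and $\nu_{j+1}=\nu_j$ on $\{\tau\leq t_j\}$. Let $\tau_j$ be the smallest optimal time after $t_j$ for the truncated policy $K\one_{[0,t_{j+1}]}$. Given $\F_{t_j}$, that policy is price-blind, because all the prices it uses are already known.

We claim that $\tau_j\leq\nu_{j+1}$ on $\{\tau>t_j\}$. If $\tau\leq t_{j+1}$, truncation leaves the reward at $\tau$ unchanged and does not raise later rewards. Stopping at $\tau$ thus remains optimal. If $\tau>t_{j+1}$, note that the truncated policy is nonnegative and nonincreasing from $t_{j+1}$ on. By \eqref{gain}, stopping is then optimal at $\tau^*_{j+1}$. This proves the claim. For nonincreasing $\phi$, subject to integrability, it follows that
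\begin{equation}\label{replace}
\E\phi(\nu_{j+1})-\E\phi(\nu_j)\leq\E[\phi(\tau_j)-\phi(\tau_j^*);\ \tau>t_j].
\end{equation}

\emph{Step 2. Proof of Theorem \ref{target}.} Choose an integer $m\geq2$ with $\Delta=T/m\leq\delta$, and take $\phi=\one_{[0,T]}$. Apply Theorem \ref{response} conditionally on $\F_{t_j}$, with target $T-t_j$. For $j\leq m-2$ its integral vanishes, since the truncated policy expires by half the remaining time. For $j=m-1$ the integral is at most $\eps\log(\Delta/(2\eps))$, since $0\leq v\leq\eps$. If $Y_{t_j}>-2\alpha$, we instead bound the conditional gain by $\PP(\tau_j^*>T\,|\,\F_{t_j})\leq C\alpha\leq C\eps/d(Y_{t_j})$.

By \eqref{mass} and a dyadic decomposition, $\E[d(Y_{t_j})^{-1};\tau>t_j]\leq C$. Sum \eqref{replace} and use $\{\tau\leq T\}\subset\{\nu_m\leq T\}$. With $t=T-\Delta$, this gives
\[
\PP(\tau\leq T)-\PP(\tau^*\leq T)\leq\frac{\eps\log(1/\eps)}{\pi r_*}\,\E[f_{Y_t}(\Delta);\ \tau>t,\ Y_t\leq-2\alpha]+C\eps.
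\]
The Markov property gives $\E[f_{Y_t}(\Delta);\tau^*>t]=f_y(T)$. The density $f_z(\Delta)$ is bounded in $z$, and $\PP(\tau^*\leq t<\tau)\leq C\eps^{1/3}$ by \eqref{escape}. The expectation above is therefore at most $f_y(T)+C\eps^{1/3}$. This proves the upper bound in \eqref{sharp}.

For either policy in \eqref{two}, $v$ vanishes after $T$. Using the rule $H_0$ in \eqref{gain} gives
\[
\eps\geq v(T-s)\geq\eps e^{-\rho s}\PP_{-\alpha}(H_0\leq s)\geq\eps\big(1-\rho s-C\sqrt{\eps/s}\big).
\]
The integral in Theorem \ref{response} is thus $\eps\log(1/\eps)+O(\eps)$. This proves Theorem \ref{target}.
\vspace{0.2cm}

\emph{Step 3. Expected time under a short policy.} Suppose that $\E\tau^*<\infty$, so that all upward passage times have finite mean. Put $M(z)=\E_zH_1-\E_0H_1$ for $z\leq1$. This function is smooth, $M(z)=\E_zH_0$ for $z\leq0$, and
\[
M'(0)=-2\int_{-\infty}^0\exp\Big(2\int_0^z\beta\Big)dz<0.
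\]

Consider a price-blind policy with $0\leq K\leq\eps$ that vanishes after time $\delta\in[\eps,1]$. Let $\tau$ be its smallest optimal time from a point $z\leq-2\alpha$. After $\delta$ the owner follows the original threshold rule, so $Y_{\hat\tau}=0$ on $\{\hat\tau>\delta\}$. Use \eqref{cancel} with $T=2$ and a fixed smooth $\chi$ equal to $1$ on $[0,1]$. Visits that start after $\delta$, and the gaps that follow them, contribute no error, since $\Gamma$ vanishes at their endpoints. The error is therefore $O(\eps\Pi([0,\delta]))$. The strong Markov property gives $\E_z\tau^*-\E_z\hat\tau=\E_zM(Y_{\hat\tau})$. Expanding $M$ and using \eqref{Pi} and \eqref{second}, we obtain
\begin{equation}\label{block}
\E_z\tau^*-\E_z\hat\tau=\frac{|M'(0)|}{2r_*}\int_0^\delta g_{z,-\alpha}(t)u_y(t,-\alpha)\,dt+O\big(\eps\,\PP_z(\theta_1\leq\delta)\big).
\end{equation}

Write $d=d(z)$. As in Step 6 of Appendix \ref{appB}, the integral is $O(\eps/d)$. If $\delta\leq d^2$, use instead $g_{z,-\alpha}(0)=0$ and $|g'_{z,-\alpha}|\leq Cd^{-4}$. Then \eqref{bump} bounds the integral by $C\eps\delta^{3/2}d^{-4}$. Also $\PP_z(\theta_1\leq\delta)\leq C\min(1,\delta/d^2)$. Since $\tau\geq\hat\tau$,
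\begin{equation}\label{blockbound}
\E_z\tau^*-\E_z\tau\leq C\eps\min(d^{-1},\delta d^{-3}).
\end{equation}
This also holds for $z>-2\alpha$, where $d=2\alpha$ and $\E_z\tau^*\leq C\alpha$.
\vspace{0.2cm}

\emph{Step 4. The lower bound on the expected time.} For $\delta\leq\eps$ the bound follows from Remark \ref{bench}(b). A policy with lag above $1$ also has lag $1$. So let $\eps\leq\delta\leq1$, and let $\tau\in\mathcal A(\eps,\delta)$. We may assume that $\E\tau\leq\E\tau^*$. Take $\Delta=\delta$ in Step 1. For $2\alpha\leq z\leq1$,
\[
\sum_{j\geq0}\PP\big(\tau>t_j,\ d(Y_{t_j})\leq z\big)\leq Cz^2(1+\E\tau)/\delta.
\]
This is immediate for $z=1$. For $z<1$, \eqref{mass} bounds each term with $t_j\leq1$ by $Cz^2$. Applied conditionally at time $t_j-1$, it bounds each later term by $Cz^2\PP(\tau>t_j-1)$.

Sum \eqref{replace} with $\phi(t)=-t$, and use \eqref{blockbound}. Grouping the values of $d(Y_{t_j})$ dyadically gives, for every $n$,
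\[
\E\tau^*-\E\nu_n\leq C\eps\sum_{z=1,\frac12,\frac14,\dots}\min(z/\delta,1/z)\leq C\eps/\sqrt\delta.
\]
By \eqref{nostop}, an owner with $\tau>t_n$ must enter $[-\alpha/2,\infty)$ after $t_n$ before she switches. Hence $\E\nu_n\leq\E\tau+M(-\alpha/2)\PP(\tau>t_n)$. This supplies the integrability used above. Letting $n\to\infty$, we get $\E\tau\geq\E\tau^*-C\eps/\sqrt\delta$.
\vspace{0.2cm}

\emph{Step 5. A matching policy.} For $\eps\leq\delta\leq1$, take
\[
K_t=\eps\one_{\{t\leq H_{-2\alpha}+\delta\}},
\]
which has lag $\delta$. Let $\tau$ be the smallest optimal time. No switch occurs before $H_{-2\alpha}$. From then on the policy is a deterministic deadline, so \eqref{block} applies with $z=-2\alpha$. As $K$ is nonincreasing, $\tau\leq H_0$ and $\hat\tau=\tau$.

The function $v$ of this deadline is nonincreasing and vanishes after $\delta$. Hence
\[
\Lambda v(t)\geq\frac{v(t)}{\sqrt{2\pi}}\int_\delta^\infty s^{-3/2}ds=\sqrt{\frac2{\pi\delta}}\,v(t).
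\]
Dynamic programming and the rule $H_0$ give
\[
\int_0^\delta g_{-2\alpha,-\alpha}(t)v(t)\,dt\geq u(0,-2\alpha)\geq\eps e^{-\rho}\,\PP_{-2\alpha}(H_0\leq\eps)\geq\eps/C.
\]
By \eqref{half} and \eqref{block}, $\E\tau^*-\E\tau\geq\eps/(C\sqrt\delta)-C\eps$. This is the required gain for $\eps\leq\delta\leq\delta_0$, where $\delta_0>0$ is a small constant. For $\delta<\eps$, use the policy built for lag $\eps$. For $\delta>\delta_0$, use the permanent supplement of Remark \ref{bench}(a). This proves Theorem \ref{mean}.
\end{proof}

\end{document}
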